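# Frequency Polygons That Create No Modes and Are More Efficient Than the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

*A linear density estimator creates no modes if its expectation never has more modes than the underlying density. Among nonnegative kernels with this property the Gaussian is the best. Its efficiency relative to the Epanechnikov kernel is 0.9512, in terms of asymptotic mean integrated square error for twice differentiable densities. We show that frequency polygons can do better. Among generalized frequency polygons with simple or linear binning and any number of nonnegative symmetric weights, the most efficient one that creates no modes uses linear binning and the weights (1/4, 1/2, 1/4). Its efficiency is 0.9711. We also construct compactly supported polygons whose number of modes is, for every sample, nonincreasing in a continuous bandwidth. At every bandwidth they have the asymptotic integrated square bias of the Gaussian estimator and a smaller asymptotic integrated variance. For derivatives of a sufficiently smooth density, a spline version improves on all kernels that create no modes by a sample size factor exponential in the order of the derivative. Finally, the supremum of the efficiency over all nonnegative periodic second order smoothers that create no modes lies between 0.9717 and 0.9973.*

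**Keywords** Bump hunting; Frequency polygon; Gaussian kernel; Linear binning; Scale space; Total positivity.

**Mathematics Subject Classification** Primary 62G07; Secondary 62G20, 15B48.

## 1. Introduction

Suppose that a univariate density $f$ is to be estimated from a random sample of size $n$. The estimate should be accurate, and the smoothing should not produce peaks that $f$ does not have. The generalized frequency polygons of Scott (1985), Jones et al. (1998) and Dong and Zheng (2001) interpolate weighted sums of $r$ neighboring binned values. Deng et al. (2014) computed the weights that minimize their asymptotic mean integrated square error (AMISE) for $r\le7$, under both simple and linear binning. They also used examples to compare how the polygons display bumps. In this article we join the two questions and ask how accurate a linear estimator can be if it never creates a mode.

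For kernel estimators the answer follows from Schoenberg (1950), and it is the Gaussian kernel. Silverman (1981) showed that the number of modes of a Gaussian estimate is nonincreasing in the bandwidth. This fact underlies his test of multimodality, the mode tree of Minnotte and Scott (1993) and the scale space methods of Chaudhuri and Marron (2000). Under regularity conditions no other kernel has this monotonicity (Babaud et al., 1986), and Hall et al. (2004) studied its failure for the usual compactly supported kernels. It might therefore seem that control of the modes requires unbounded support and a loss of about 5% in efficiency. Our main purpose is to show that estimators tied to a grid can avoid the first cost and reduce the second.

In Sec. 2 we define a class of smoothers that contains both kernels and polygons. In Sec. 3 we find the best polygon that creates no modes, over all $r$ and all weights. With simple binning every such polygon is less efficient than the Gaussian kernel. With linear binning the optimum occurs at $r=3$ and is more efficient.

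In Sec. 4 we obtain a family of polygons that has Silverman's monotonicity and improves on the Gaussian family at every bandwidth. In Sec. 5 we show that the gain is unbounded for derivatives of increasing order. We also prove that smoothers in our class that create no modes cannot approach the Epanechnikov bound. Sec. 6 gives numerical values.

The smoothing operations that we use are classical. Weights whose generating polynomial has only real zeros diminish variation (Aissen et al., 1952; Karlin, 1968), and Lindeberg (1990) based a discrete scale space on them. Corner cutting and repeated averaging appear in Chaikin (1974) and Lane and Riesenfeld (1980), and B-spline scale spaces in Wang and Lee (1998). To our knowledge, the optimization and the efficiency comparisons in Propositions 3.2, 4.1(c), 5.1 and 5.2 are new. All proofs are given in the Appendix.

## 2. Linear Smoothers and Their Modes

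Let $X_1,\dots,X_n$ be a random sample from $f$, and write $R(g)=\int g^2$. By a *smoother* we mean a measurable function $K(x,y)\ge0$ that satisfies the following assumptions.

(A1) $K(x+T,y+T)=K(x,y)$ for some $T>0$.

(A2) $\int K(x,y)\,dx=\int K(x,y)\,dy=1$ and $\int(y-x)K(x,y)\,dy=0$.

(A3) $K(x,y)\le H(y-x)$ for a bounded function $H$ with $\int t^2H(t)\,dt<\infty$.

A *kernel* is a smoother of the form $K(x,y)=\kappa(x-y)$. For $b>0$, every smoother gives a nonnegative estimator of unit integral,

$$\hat f(x)=\frac1{nb}\sum_{i=1}^nK\Big(\frac xb,\frac{X_i}b\Big).$$

Let $\langle\cdot\rangle$ denote the average over one period in $x$, and put

$$m(x)=\int(y-x)^2K(x,y)\,dy,\qquad \sigma=\langle m^2\rangle^{1/4},\qquad V=\Big\langle\int K(x,y)^2dy\Big\rangle .$$

The expansion below is familiar for kernels and polygons (Jones, 1989).

**Proposition 2.1.** *Suppose that $f'$ is locally absolutely continuous and that $f,f''\in L^2$. If $b\to0$ and $nb\to\infty$, then*

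$$\mathrm{MISE}(\hat f)=\frac{\sigma^4b^4}{4}R(f'')+\frac V{nb}+o\Big(b^4+\frac1{nb}\Big),\tag{1}$$

*uniformly over smoothers with the same $T$ and $H$.*

The minimum AMISE is $\frac54(\sigma V/n)^{4/5}R(f'')^{1/5}$. The efficiency relative to the Epanechnikov kernel, measured as a ratio of sample sizes, is therefore

$$\mathrm{eff}(K)=\frac3{5\sqrt5\,\sigma V}.$$

The Gaussian kernel has $\sigma V=1/(2\sqrt\pi)$ and efficiency $e_G=6\sqrt\pi/(5\sqrt5)\approx0.9512$.

The number of modes $M(u)$ of a function or sequence $u$ is the supremum of the integers $k$ for which there are points $x_0<x_1<\dots<x_{2k}$ with

$$u(x_0)<u(x_1)>u(x_2)<\dots<u(x_{2k-1})>u(x_{2k}).$$

Thus a flat peak counts once. Write $Kf(x)=\int K(x,y)f(y)\,dy$. We say that $K$ *creates no modes* if $M(Kf)\le M(f)$ for every bounded density $f$. Equivalently, $M(E\hat f)\le M(f)$ for all such $f$ and all $b$. An excess of modes in $\hat f$ can then come only from sampling variation.

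Our benchmark is a consequence of Schoenberg's theorem.

**Proposition 2.2.** *Suppose that the kernel $\kappa$ creates no modes. For every integer $\nu\ge0$ such that $\kappa$ has a square integrable weak derivative of order $\nu$,*

$$\sigma^{2\nu+1}R(\kappa^{(\nu)})\ge\frac{\Gamma(\nu+1/2)}{2\pi},\tag{2}$$

*with equality only for Gaussian kernels. In particular, its efficiency is at most $e_G$.*

## 3. The Weights

### 3.1. Weights That Create No Modes

Let $B_q$ be the density of the sum of $q$ independent uniform variables on $(-1/2,1/2]$. Let $w_1,\dots,w_r$ be nonnegative symmetric weights with sum 1 and $w_1>0$. Up to the choice of origin, the generalized frequency polygon with bin width $b$ has the smoother

$$K(x,y)=\sum_{j\in\mathbb Z}B_2(x-j)\Psi(y-j),\qquad \Psi(y)=\sum_{i=1}^rw_iB_q\Big(y-i+\frac{r+1}2\Big).\tag{3}$$

Here $q=1$ gives simple binning and $q=2$ gives linear binning. Odd and even $r$ give midpoint and edge polygons, respectively.

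Put $W(z)=\sum_iw_iz^{i-1}$ and $\tau=\sum_iw_i\{i-(r+1)/2\}^2$. Then $m(x)=\tau+q/12+x(1-x)$ on $[0,1]$. The integer translates of $B_1$ are orthonormal, and those of $B_2$ have inner products $2/3$ and $1/6$ at lags 0 and 1. Hence

$$\sigma^4=\Big(\tau+\frac{q+2}{12}\Big)^2+\frac1{180},\qquad V=\frac1{2\pi}\int_{-\pi}^{\pi}|W(e^{\mathrm i\theta})|^2\Big(\frac{2+\cos\theta}3\Big)^qd\theta .\tag{4}$$

These are the constants in Propositions 2.1 and 4.1 of Deng et al. (2014). The classical criterion for discrete filters carries over to the whole estimator.

**Proposition 3.1.** *Under either binning rule, the polygon (3) creates no modes if and only if all zeros of $W$ are real.*

**Remark 3.1** (Optimal and uniform weights). If the zeros are real, then $W(z)=\prod_{i=1}^{r-1}(1-p_i+p_iz)$ with $0<p_i<1$. It follows that $w_1^2=w_1w_r=\prod p_i(1-p_i)$, so $w_1\le2^{1-r}$. The uniform weights violate this inequality for every $r\ge3$. So do all the optimal and mixture weights in Table 1 of Deng et al. (2014). Each of these polygons therefore creates a mode for some density.

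### 3.2. The Most Efficient Weights

**Proposition 3.2.** *Consider all polygons (3) that create no modes, with $r$ unrestricted.*

(a) *Under simple binning, $\mathrm{eff}(K)<e_G$, and the supremum is $e_G$.*

(b) *Under linear binning, the efficiency has a unique maximum, at $r=3$ and $(w_1,w_2,w_3)=(1/4,1/2,1/4)$. Its value is*

$$\frac{288}{145\sqrt5}\Big(\frac{10}7\Big)^{1/4}\approx0.9711 .$$

*This polygon is thus more efficient than every kernel that creates no modes.*

For the optimal polygon, $\Psi(y)=B_2(y/2)/2$. It is the linear interpolant, on a grid of spacing $b$, of the triangular kernel estimate with half-width $2b$. Interpolated kernel estimates were studied by Jones (1989) and Lin et al. (2006).

**Remark 3.2** (The role of the anchor). Averaging the optimal polygon over all anchor positions gives a kernel estimator. By Jensen's inequality neither $\sigma$ nor $V$ increases, so by Proposition 2.2 this kernel creates modes. Dependence on the anchor is usually regarded as a defect of polygons. Here it is necessary for the gain.

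## 4. Frequency Polygons with a Monotone Number of Modes

Silverman's method needs a family of estimates whose observed number of modes is monotone in the bandwidth. We construct one by cutting corners. To *cut a vertex at distance $d$* is to replace the polygon, within horizontal distance $d$ of that vertex, by its chord.

Fix an even integer $k\ge2$. For $b=2^l$, $l\in\mathbb Z$, let $P_{b,0}$ be the polygon with height $(nb)^{-1}\sum_iB_k(X_i/b-j)$ at $jb$. For $i=1,\dots,k$, let $P_{b,i}$ join the midpoints of the sides of $P_{b,i-1}$. Averaging neighboring translates of $B_k$ a total of $k$ times gives $B_k(\cdot/2)/2$. Therefore $P_{2b,0}$ joins the vertices of $P_{b,k}$ that lie at even multiples of $b$.

We connect these polygons by two continuous moves.

1. From $P_{b,i-1}$ to $P_{b,i}$, cut every vertex at distance $tb$, with $t$ increasing from 0 to $1/2$.
2. From $P_{b,k}$ to $P_{2b,0}$, cut the vertices at odd multiples of $b$ at distance $tb$, with $t$ increasing from 0 to 1.

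**Proposition 4.1.** *Each polygon on this path is the estimator of a smoother that creates no modes. The quantity $h=\sigma b$ increases continuously and strictly from 0 to $\infty$ along the path. Denote the corresponding polygon by $\hat f_h$.*

(a) *For every sample, $M(\hat f_h)$ is nonincreasing in $h$. Moreover, $\hat f_h$ vanishes at distances greater than $C_kh$ from the data, where $C_k$ depends only on $k$.*

(b) *For $k=2$, the path contains the optimal polygon of Proposition 3.2 at every dyadic bin width.*

(c) *For $f$ as in Proposition 2.1, $h\to0$ and $nh\to\infty$,*

$$\mathrm{MISE}(\hat f_h)=\frac{h^4}4R(f'')+\frac{\rho_k(h)}{nh}+o\Big(h^4+\frac1{nh}\Big),$$

*where $\rho_k$ does not depend on $f$. For every sufficiently large even $k$,*

$$\sup_{h>0}\rho_k(h)<\frac1{2\sqrt\pi}.$$

**Remark 4.1** (Comparison with the Gaussian family). The Gaussian estimator with standard deviation $h$ has the same expansion, with $1/(2\sqrt\pi)$ in place of $\rho_k(h)$. Among families with a monotone number of modes, it is therefore dominated in AMISE for all bandwidths and all such $f$ simultaneously. The uniform improvement is small, of order $1/k$. There is no conflict with Babaud et al. (1986), whose uniqueness theorem concerns convolutions.

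## 5. Smoothers Other Than Polygons

### 5.1. Estimation of Derivatives

Modes and bumps are located through the signs of $f'$ and $f''$. To estimate $f^{(\nu)}$, take $\Psi$ in (3) with $q=2$ and $w_1=w_2=1/2$, and differentiate the estimator based on

$$K_\nu(x,y)=\sum_jB_{\nu+2}(x-j)\Psi(y-j).\tag{5}$$

Its derivative of order $\nu$ is again a polygon formed from linearly binned data.

**Proposition 5.1.** *The smoother $K_\nu$ creates no modes. Let $\nu\ge1$, and let $f$ have square integrable weak derivatives of orders $0,\dots,\nu+2$. Let $\kappa$ be any kernel that creates no modes and has $R(\kappa^{(\nu)})<\infty$. To match the minimum AMISE of (5) for $f^{(\nu)}$, the estimator based on $\kappa$ needs at least $\gamma_\nu$ times as many observations, where*

$$\gamma_1>1.08,\qquad\gamma_2>1.18,\qquad\gamma_\nu\ge c\,(3/e)^\nu$$

*for an absolute constant $c>0$.*

### 5.2. An Upper Bound for All Smoothers

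One might hope that other binning rules, unequal periodic grids or other interpolants would bring the efficiency arbitrarily close to 1. The next result excludes this.

**Proposition 5.2.** *Every smoother that satisfies* (A1)–(A3) *and creates no modes has $\mathrm{eff}(K)<0.9973$.*

The reason is that suitable discretizations of such a smoother have only nonnegative eigenvalues, whereas the Fourier transform of the Epanechnikov kernel takes negative values.

**Remark 5.1** (The remaining gap). As an estimator of $f$ itself, $K_1$ in (5) has $m(x)\equiv2/3$ and $V=487/1440$, so its efficiency exceeds 0.9717. The supremum over all smoothers that create no modes therefore lies between 0.9717 and 0.9973. It is strictly between the Gaussian and Epanechnikov values. We have not determined it exactly.

## 6. Numerical Comparison

Table 1 compares the binomial weights, $W(z)=\{(1+z)/2\}^{r-1}$, with the unconstrained optimal weights. The first two rows are computed from (4). For $r\ge3$, the last row is converted from the values $C(r)=(\sigma V)^{4/5}$ of Deng et al. (2014).

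**Table 1.** Asymptotic efficiencies (Gaussian kernel: 0.951)

| Binning and weights | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=5$ | Creates modes |
|---|---|---|---|---|---|---|
| Simple, binomial | 0.788 | 0.906 | 0.927 | 0.935 | 0.940 | No |
| Linear, binomial | 0.918 | 0.969 | **0.971** | 0.969 | 0.967 | No |
| Simple, optimal | 0.788 | 0.906 | 0.948 | 0.967 | 0.977 | For $r\ge3$ |

The optimal polygon of Proposition 3.2 recovers about two fifths of the efficiency lost by the Gaussian kernel. The edge frequency polygon with linear binning ($r=2$) is nearly as good.

## References

Aissen, M., Schoenberg, I. J., Whitney, A. M. (1952). On the generating functions of totally positive sequences I. *J. Analyse Math.* 2:93–103.

Babaud, J., Witkin, A. P., Baudin, M., Duda, R. O. (1986). Uniqueness of the Gaussian kernel for scale-space filtering. *IEEE Trans. Pattern Anal. Mach. Intell.* 8:26–33.

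Chaikin, G. M. (1974). An algorithm for high-speed curve generation. *Comput. Graph. Image Process.* 3:346–349.

Chaudhuri, P., Marron, J. S. (2000). Scale space view of curve estimation. *Ann. Statist.* 28:408–428.

Deng, W. S., Wu, J. S., Chen, L. C., Ke, S. J. (2014). A note on the frequency polygon based on the weighted sums of binned data. *Commun. Statist. Theory Methods* 43:1666–1685.

Dong, J. P., Zheng, C. (2001). Generalized edge frequency polygon for density estimation. *Statist. Probab. Lett.* 55:137–145.

Grenander, U., Szegő, G. (1958). *Toeplitz Forms and Their Applications*. Berkeley: University of California Press.

Hall, P., Minnotte, M. C., Zhang, C. (2004). Bump hunting with non-Gaussian kernels. *Ann. Statist.* 32:2124–2141.

Hirschman, I. I., Widder, D. V. (1955). *The Convolution Transform*. Princeton: Princeton University Press.

Jones, M. C. (1989). Discretized and interpolated kernel density estimates. *J. Amer. Statist. Assoc.* 84:733–741.

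Jones, M. C., Samiuddin, M., Al-Harbey, A. H., Maatouk, T. A. H. (1998). The edge frequency polygon. *Biometrika* 85:235–239.

Kahan, W. (1975). Spectra of nearly Hermitian matrices. *Proc. Amer. Math. Soc.* 48:11–17.

Karlin, S. (1968). *Total Positivity*. Stanford: Stanford University Press.

Lane, J. M., Riesenfeld, R. F. (1980). A theoretical development for the computer generation and display of piecewise polynomial surfaces. *IEEE Trans. Pattern Anal. Mach. Intell.* 2:35–46.

Lin, C. T., Wu, J. S., Yen, C. H. (2006). A note on kernel polygons. *Biometrika* 93:228–234.

Lindeberg, T. (1990). Scale-space for discrete signals. *IEEE Trans. Pattern Anal. Mach. Intell.* 12:234–254.

Minnotte, M. C., Scott, D. W. (1993). The mode tree: a tool for visualization of nonparametric density features. *J. Comput. Graph. Statist.* 2:51–68.

Pinkus, A. (2010). *Totally Positive Matrices*. Cambridge: Cambridge University Press.

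Schoenberg, I. J. (1950). On Pólya frequency functions II: variation-diminishing integral operators of the convolution type. *Acta Sci. Math. (Szeged)* 12B:97–106.

Scott, D. W. (1985). Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Ann. Statist.* 13:1024–1040.

Silverman, B. W. (1981). Using kernel density estimates to investigate multimodality. *J. Roy. Statist. Soc. Ser. B* 43:97–99.

Wang, Y. P., Lee, S. L. (1998). Scale-space derived from B-splines. *IEEE Trans. Pattern Anal. Mach. Intell.* 20:1040–1055.

## Appendix

A sequence *contains* a pattern of signs if one of its subsequences has those strict signs. Write $(\nabla u)_i=u_i-u_{i-1}$. For a sequence $u$, we have $M(u)\ge k$ exactly when $\nabla u$ contains $(+,-)^k$, the pair $(+,-)$ repeated $k$ times.

We begin with two lemmas. The first collects standard facts. The second adapts the classical link between sign changes and minors (Karlin, 1968) to our definition.

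**Lemma A.1.** *None of the following operations increases $M$:*

(i) *restricting a function or sequence to an increasing sequence of points, or joining a sequence by straight lines;*

(ii) *convolving a sequence with nonnegative weights whose polynomial has only real zeros;*

(iii) *passing from a density $f$ to the sequence $\int B_q(y-j-a)f(y)\,dy$, $j\in\mathbb Z$, for any $q\ge1$ and real $a$;*

(iv) *passing from a sequence $c$ to the function $\sum_jc_jB_p(x-j)$, for $p\ge2$.*

*Proof.* Restriction cannot increase $M$, and the slopes of a polygon have the signs of the differences of its vertex heights. This proves (i). The sequence $(1-t)c_j+tc_{j+1}$, $0\le t\le1$, is a restriction of the polygon through $c$. Factoring the polynomial then gives (ii). Note also that a bound on $M$ is preserved under pointwise limits.

Consider (iii) with $q=1$, and take bins whose averages alternate in the manner required by the definition of $M$. In each high bin choose a point where $f$ is at least its average. In each low bin choose a point where $f$ is at most its average. The values at these points alternate in the same way.

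For general $q$, start from averages over bins of length $2^{-l}$. Repeat the following operation $l$ times: average neighbors $q$ times, then keep every second term. Since $\prod_{i<l}(1+z^{2^i})=\sum_{j<2^l}z^j$, a suitable placement of the initial bins gives the sequence $\int\beta_l(y-j-a)f(y)\,dy$. Here $\beta_l$ is the centered density of a sum of $q$ discrete uniform variables on $2^l$ points of spacing $2^{-l}$ and one uniform variable on an interval of length $2^{-l}$, all independent. We have $\beta_l\le1$ and $\beta_l\to B_q$ weakly. The integrals therefore converge for every $f\in L^1$, which proves (iii).

The spline in (iv) is the limit of the polygons obtained by repeatedly writing each term twice and averaging neighbors $p-1$ times (Lane and Riesenfeld, 1980). None of these steps increases $M$. □

For $\delta>0$, let $I_j=[j\delta,(j+1)\delta)$ and define

$$A_{ij}=\frac1\delta\int_{I_i}\int_{I_j}K(x,y)\,dy\,dx,\qquad D_{ij}=\sum_{l\ge j}(A_{il}-A_{i-1,l}).\tag{6}$$

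The rows of $A$ sum to 1, and $\nabla Au=D\nabla u$ whenever $\nabla u$ has finite support. If $A_{ij}$ depends only on $j-i$, then $D=A$.

**Lemma A.2.** *Suppose that $K$ creates no modes. For every finitely supported sequence $g$, each alternating pattern contained in $Dg$ is contained in $g$. Moreover, all minors of $D$ are nonnegative.*

*Proof.* Apply $K$ to a step function and then average over bins. Lemma A.1 gives $M(Au)\le M(u)$ for every nonnegative finitely supported $u$.

Given $g$, put $u_j=\sum_{l\le j}g_l$ and fix $C>\sup|u_j|$. Suppose first that $Dg$ contains $(-,+)^k$. Let $u'_j=u_j+C$ for $|j|\le L$, and $u'_j=0$ otherwise. As $L\to\infty$, $Au'$ converges pointwise to $Au+C>0$. For fixed $L$, (A3) gives $(Au')_i\to0$ as $|i|\to\infty$.

For large $L$, it follows that $\nabla Au'$ contains $(-,+)^k$ preceded by a plus sign and followed by a minus sign. Hence $M(u')\ge M(Au')\ge k+1$. The sequence $\nabla u'$ is $g$ with one extra nonzero entry at each end, so $g$ contains $(-,+)^k$. Replacing $g$ by $-g$ covers the other patterns of even length.

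Now let $Dg$ contain an alternating pattern $\pi$ of odd length. We may assume that it begins with a plus sign. Form $g'$ by adding the entry $-C$ to $g$ at position $-L$, and let $u'$ be the partial sums of $g'$. Then $Au'\to Au-C<0$ pointwise as $L\to\infty$, while $(Au')_i\to0$ as $i\to-\infty$. For large $L$, $Dg'$ therefore contains $(-,\pi)$. This pattern has even length, so $g'$ contains it, and $g$ contains $\pi$.

For the minors we use induction on the order. Let $S$ be a nonsingular square submatrix of $D$, and let $J=\mathrm{diag}(1,-1,1,\dots)$. By the first assertion, $JS^{-1}J$ maps positive vectors to positive vectors, so its entries are nonnegative. These entries are the minors of $S$ of one order lower, divided by $\det S$. Those minors are nonnegative by induction, the minor of order zero being 1, and they do not all vanish. Thus $\det S>0$. □

*Proof of Proposition 2.1.* By (A2), (A3), Taylor's formula and Minkowski's inequality,

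$$\Big\|E\hat f-f-\frac{b^2}2m(\cdot/b)f''\Big\|_2\le b^2\int t^2H(t)\int_0^1\|f''(\cdot+sbt)-f''\|_2\,ds\,dt=o(b^2).$$

The integrated variance is

$$\frac1{nb}\int f(y)\int K(x,y/b)^2dx\,dy+O(n^{-1}).$$

For $g\in L^1$ we have $\int u(x/b)g(x)\,dx\to\langle u\rangle\int g$, uniformly over $T$-periodic functions $u$ with a common bound. This follows by approximating $g$ with step functions. Apply it to $m^2$ and to $y\mapsto\int K(x,y)^2dx$, whose average is $V$, to obtain (1). □

*Proof of Proposition 2.2.* For a kernel, $D=A$. If $g$ is continuous with compact support, then $\sum_jA_{ij}g(j\delta)-(\kappa*g)(i\delta)\to0$ uniformly in $i$ as $\delta\to0$. By Lemma A.2, $\kappa*g$ has no more sign changes than $g$. Nonnegative cutoffs extend this to all bounded continuous $g$.

Schoenberg's (1950) theorem (see also Hirschman and Widder, 1955, Ch. IV) states that a density with this property has characteristic function

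$$\varphi(\xi)=e^{-c\xi^2+\mathrm ia\xi}\prod_j\frac{e^{-\mathrm id_j\xi}}{1-\mathrm id_j\xi},$$

where $c\ge0$, the numbers $a$ and $d_j$ are real, and $\sum d_j^2<\infty$. Its variance is $\sigma^2=2c+\sum d_j^2$. Hence

$$|\varphi(\xi)|^2=e^{-2c\xi^2}\prod_j(1+d_j^2\xi^2)^{-1}\ge e^{-\sigma^2\xi^2},$$

with strict inequality for $\xi\ne0$ unless all $d_j$ vanish. Multiplying by $\xi^{2\nu}/(2\pi)$ and integrating gives (2). □

*Proof of Proposition 3.1.* If the zeros are real, apply parts (iii), (ii) and (i) of Lemma A.1 in that order.

Conversely, take $\delta=1$ in (6). Then $A_{ij}=a_{j-i}$, where $a$ is the convolution of the weights with a nonzero, nonnegative, finitely supported sequence. By Lemma A.2 all minors of $A=D$ are nonnegative. A finite sequence whose Toeplitz matrix has this property has a generating polynomial with only real zeros (Aissen et al., 1952). That polynomial is divisible by $W$. □

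*Proof of Proposition 3.2.* Write $W(z)=\prod_{i=1}^{r-1}(1-p_i+p_iz)$, and put $x_i=4p_i(1-p_i)\in(0,1]$. Let $N$ be a sum of independent Bernoulli variables with means $x_i$, and let $s=EN$. Then $\tau=s/4$ and

$$|W(e^{\mathrm i\theta})|^2=\prod_i\{1-x_i+x_i\cos^2(\theta/2)\}=E\cos^{2N}(\theta/2).$$

By (4), $\sigma=\sigma(s)$ and $V=Ev_N$, where

$$\sigma(s)^4=\Big(\frac{3s+q+2}{12}\Big)^2+\frac1{180},\qquad v_j=\frac1{2\pi}\int_{-\pi}^\pi\cos^{2j}(\theta/2)\Big(\frac{2+\cos\theta}3\Big)^qd\theta .$$

The sequence $v_j$ is strictly convex. Thus $V\ge v(s)$, where $v$ is its linear interpolant. For integer $s$, equality requires $N$ to be constant.

On each interval $[j,j+1]$, $\log v$ is concave. Also $\log\sigma$ is strictly concave, because $(3s+q+2)/12>180^{-1/2}$. The minimum of $\sigma(s)v(s)$ on the interval is therefore attained only at an endpoint. It remains to compare the numbers $\sigma(j)v_j$. They correspond to $N\equiv j$, that is, to the binomial weights with $r=j+1$.

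Put $b_j=\binom{2j}j4^{-j}$, which is the average of $\cos^{2j}(\theta/2)$. Using $2+\cos\theta=1+2\cos^2(\theta/2)$, we find

$$v_j=\frac{3j+2}{3(j+1)}\,b_j\quad(q=1),\qquad v_j=\frac{3j^2+7j+3}{3(j+1)(j+2)}\,b_j\quad(q=2).$$

Let $y_j=(3j+q+2)v_j^2/12$, so that $y_j<\sigma(j)^2v_j^2$. Since $b_j^2\sim1/(\pi j)$, both sides of this inequality tend to $1/(4\pi)$.

For $q=1$,

$$\frac{y_{j+1}}{y_j}=1-\frac{3j^2+14j+7}{4(j+1)(j+2)(3j+2)^2}<1 .$$

Hence $y_j>1/(4\pi)$ for every $j$, which proves (a).

For $q=2$, we have $y_{j+1}/y_j=(3j+7)P^2/\{(3j+4)Q^2\}$, where

$$P=(2j+1)(3j^2+13j+13),\qquad Q=2(j+3)(3j^2+7j+3).$$

Expansion gives

$$(3j+7)P^2-(3j+4)Q^2=27j^5+153j^4+231j^3-41j^2-279j-113,$$

which is positive for $j\ge2$. Consequently, for $j\ge3$,

$$\sigma(j)^2v_j^2>y_3=\frac{13}{12}\Big(\frac{17}{64}\Big)^2>0.0764 .$$

In the remaining cases, $\sigma(0)^2v_0^2>y_0=1/12$ and

$$\sigma(1)^2v_1^2=\sqrt{\frac{83}{240}}\Big(\frac{13}{36}\Big)^2>0.0766,\qquad \sigma(2)^2v_2^2=\sqrt{\frac7{10}}\Big(\frac{29}{96}\Big)^2<0.0764 .$$

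The unique minimum is at $j=2$, which proves (b). □

*Proof of Proposition 4.1.* We use $b$ as the unit of length. The height $c_z$ of $P_{b,i}$ at its vertex $z$ is the sample mean of $\Psi_i(X-z)$, where the density $\Psi_i$ has characteristic function and variance

$$\psi(\theta)=\Big(\frac{\sin(\theta/2)}{\theta/2}\Big)^k\cos^i(\theta/2),\qquad\mu=\frac k{12}+\frac i4 .$$

During either move, the smoother has the form

$$K(x,y)=\sum_za_z(x)\Psi_i(y-z),\qquad0\le i\le k,\tag{7}$$

where $a(x)$ is a probability distribution with mean $x$ on at most three consecutive vertices. Thus $K$ has period 2, is bounded, and vanishes for $|x-y|>k+2$. It also satisfies the two conditions on $y$-integrals in (A2).

Cutting the vertex $z$ adds the function

$$\tfrac12(t-|x-z|)_+\,(c_{z-1}-2c_z+c_{z+1})\tag{8}$$

to the polygon. In the first move these additions have total integral zero. In the second move the total is $t^2(\sum_{z\text{ even}}c_z-\sum_{z\text{ odd}}c_z)$. This is also zero, since the even and the odd translates of $\Psi_k=B_k(\cdot/2)/2$ each sum to $1/2$. Hence (A1)–(A3) hold.

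Within a move, the polygon at a later value of $t$ joins points that lie on the polygon at any earlier value. By Lemma A.1(i), the number of modes is nonincreasing along the path. The same holds when sample means are replaced by expectations. Lemma A.1(iii) then shows that each smoother creates no modes.

Apply (8) to the input $y^2$, whose second differences equal 2. Each cut adds $(t-|x-z|)_+$ to $m(x)$, so $h=\sigma b$ increases continuously and strictly. It doubles between $P_{b,0}$ and $P_{2b,0}$, and therefore ranges over $(0,\infty)$. Since $\sigma^2\ge k/12$, the support assertion follows. This proves (a). For $k=2$, $P_{b,2}$ uses linear binning and the weights $(1/4,1/2,1/4)$, which proves (b).

The expansion in (c) follows from Proposition 2.1, with $\rho_k(h)=\sigma V$. In the rest of the proof, error terms are uniform in $i$, $t$ and $x$ as $k\to\infty$. Let $\omega(x)\le1$ be the variance of $a(x)$, and let $\bar\omega=\langle\omega\rangle$. Then $m(x)=\mu+\omega(x)$ and $k/12\le\mu\le k/3$, so

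$$\sigma=\sqrt\mu\,\Big\{1+\frac{\bar\omega}{2\mu}+O(k^{-2})\Big\}.\tag{9}$$

The squared modulus of the characteristic function of $a(x)$ is $1-\omega(x)\theta^2+O(\theta^4)$ for all real $\theta$. By (7) and Parseval's identity,

$$V=\frac1{2\pi}\int\psi(\theta)^2\{1-\bar\omega\theta^2+O(\theta^4)\}\,d\theta .$$

For $|\theta|>1$ we have $|\psi(\theta)|\le\min\{2\sin(1/2),2/|\theta|\}^k$, so this range contributes an exponentially small amount. For $|\theta|\le1$, the Taylor coefficients of $\log\psi$ are nonpositive, and we obtain

$$\psi(\theta)^2=e^{-\mu\theta^2}\{1-\lambda\theta^4+O(k\theta^6+k^2\theta^8)\},\qquad\lambda=\frac k{1440}+\frac i{96}.$$

Integration gives

$$V=\frac1{2\sqrt{\pi\mu}}\Big\{1-\frac{3\lambda}{4\mu^2}-\frac{\bar\omega}{2\mu}+O(k^{-2})\Big\}.\tag{10}$$

The terms in $\bar\omega$ cancel in the product of (9) and (10). Since $\lambda/\mu^2\ge1/(160k)$,

$$2\sqrt\pi\,\sigma V\le1-\frac3{640k}+O(k^{-2})$$

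along the entire path. This proves (c). □

*Proof of Proposition 5.1.* Parts (iii), (ii) and (iv) of Lemma A.1 show that $K_\nu$ creates no modes.

The derivative of $B_p$ is the central difference of $B_{p-1}$. Hence $\hat f^{(\nu)}$ is the polygon through $b^{-\nu}$ times the central differences of order $\nu$ of the spline coefficients. Its expectation is obtained by applying to $f^{(\nu)}$ a polygon smoother with $\Psi*B_\nu$ in place of $\Psi$. The proof of Proposition 2.1 and the calculation in (4) give

$$\mathrm{AMISE}(\hat f^{(\nu)})=\frac{\sigma_\nu^4b^4}4R(f^{(\nu+2)})+\frac{V_\nu}{nb^{2\nu+1}},$$

where

$$\sigma_\nu^4=\Big(\frac{\nu+7}{12}\Big)^2+\frac1{180},\qquad V_\nu=\frac1{2\pi}\int_{-\pi}^\pi\Big(2\sin\frac\theta2\Big)^{2\nu}\cos^2\frac\theta2\,\Big(\frac{2+\cos\theta}3\Big)^2d\theta .$$

A kernel has the same AMISE formula with $\sigma$ and $R(\kappa^{(\nu)})$ in place of $\sigma_\nu$ and $V_\nu$. The minimum over $b$ is proportional to $(\sigma_\nu^{2\nu+1}V_\nu/n)^{4/(2\nu+5)}$. By (2), the ratio of sample sizes is at least

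$$\gamma_\nu=\frac{\Gamma(\nu+1/2)}{2\pi\,\sigma_\nu^{2\nu+1}V_\nu}.$$

Since $V_1=17/72$ and $V_2=13/36$, we have $\gamma_1\approx1.087$ and $\gamma_2\approx1.188$. In general, for absolute constants $C,c'>0$,

$$V_\nu\le\binom{2\nu}\nu\le\frac{4^\nu}{\sqrt{\pi\nu}},\qquad\sigma_\nu^{2\nu+1}\le\Big(\frac{\nu+8}{12}\Big)^{\nu+1/2}\le C\sqrt\nu\Big(\frac\nu{12}\Big)^\nu,$$

and $\Gamma(\nu+1/2)\ge c'(\nu/e)^\nu$ by Stirling's formula. These bounds give $\gamma_\nu\ge c(3/e)^\nu$. □

*Proof of Proposition 5.2.* Rescaling $K$ changes neither its efficiency nor the mode property. We may therefore assume that $V=3\sigma^2$, so that $\sigma^2=\mathrm{eff}(K)^{-2/3}/5$. Let $\kappa_0(t)=\frac34(1-t^2)_+$, and put

$$\Delta=\Big\langle\int\{K(x,y)-\kappa_0(x-y)\}^2dy\Big\rangle .$$

We have $K\ge0$, $\kappa_0(t)\ge\frac34(1-t^2)$, $R(\kappa_0)=3/5$ and $\langle m\rangle\le\sigma^2$. Hence

$$\Delta\le V+\tfrac32\sigma^2-\tfrac9{10}=\tfrac9{10}\{\mathrm{eff}(K)^{-2/3}-1\}.\tag{11}$$

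We now bound $\Delta$ from below. Fix $\delta$ in (6). Form an $L\times L$ matrix $A_L$ from rows $1,\dots,L$ of $A$, adding the columns $j<1$ to column 1 and the columns $j>L$ to column $L$. Then $A_L$ fixes constant vectors, and $\nabla A_L=D_L\nabla$ with $D_L=(D_{ij})_{2\le i,j\le L}$. The eigenvalues of $A_L$ are therefore 1 and those of $D_L$. A matrix whose minors are all nonnegative has only real nonnegative eigenvalues (Pinkus, 2010, Ch. 5). By Lemma A.2, all eigenvalues of $A_L$ are real and nonnegative.

Let $G$ be the matrix $A$ of (6) for the kernel $\kappa_0$. Its section $G_L=(G_{ij})_{1\le i,j\le L}$ is symmetric and Toeplitz. By (A3), the additions to the two end columns of $A_L$ have squared Frobenius norm $o(L)$. The Cauchy–Schwarz inequality on each square $I_i\times I_j$ then gives

$$\|A_L-G_L\|_F^2\le L\delta\Delta+o(L).\tag{12}$$

Next we use Schur's triangular form, as in Kahan (1975). Choose a unitary $U$ such that $U^*A_LU$ is upper triangular, with diagonal part $\Lambda\ge0$. Put $G'=U^*G_LU$ and $a_-=\max(-a,0)$. Since $G'$ is Hermitian,

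$$\|A_L-G_L\|_F^2\ge\sum_i|\Lambda_{ii}-G'_{ii}|^2+\sum_{i>j}|G'_{ij}|^2\ge\frac12\|\Lambda-G'\|_F^2\ge\frac12\sum_i\{\lambda_i(G_L)_-\}^2,\tag{13}$$

where $\lambda_i(G_L)$ are the eigenvalues of $G_L$. The last step holds because $\Lambda$ has nonnegative diagonal entries in an orthonormal eigenbasis of $G'$.

Let $g_\delta(\theta)=\sum_jG_{0j}e^{\mathrm ij\theta}$. Szegő's theorem states that, for continuous $F$, the average of $F$ over the eigenvalues of $G_L$ tends to $(2\pi)^{-1}\int_{-\pi}^\pi F(g_\delta(\theta))\,d\theta$ (Grenander and Szegő, 1958, Ch. 5). With (12) and (13), it yields

$$\Delta\ge\frac1{4\pi}\int_{|\xi|\le\pi/\delta}\{g_\delta(\delta\xi)_-\}^2d\xi .$$

The function $g_\delta(\delta\xi)$ is the characteristic function of a variable that differs by at most $\delta$ from one with density $\kappa_0$. As $\delta\to0$, it therefore tends to $\varphi_0(\xi)=3(\sin\xi-\xi\cos\xi)/\xi^3$. By Fatou's lemma,

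$$\Delta\ge\frac1{2\pi}\int_0^\infty\{\varphi_0(\xi)_-\}^2d\xi .$$

Finally, $-\xi\varphi_0(\xi)$ is the derivative of $3\sin\xi/\xi$. The Cauchy–Schwarz inequality on $[3\pi/2,9\pi/4]$ gives

$$\int_0^\infty\{\varphi_0(\xi)_-\}^2d\xi\ge\frac{9\{2\sqrt2/(9\pi)+2/(3\pi)\}^2}{\{(9\pi/4)^3-(3\pi/2)^3\}/3}>0.0105 .$$

Thus $\Delta>0.00167$, and (11) gives $\mathrm{eff}(K)<(1+0.00167/0.9)^{-3/2}<0.9973$. □
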